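# A direct proof of the convergence rate of the smoothing proximal gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence theorem of Chen, Lin, Kim, Carbonell and Xing for the *smoothing proximal gradient* (SPG) method, which solves structured sparse regression problems to accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. The usual proof has two stages: the smoothed penalty is shown to have a Lipschitz gradient, and the theory of accelerated gradient methods is then applied. In this paper we give a proof that needs no smoothness theorem. The two substeps of SPG act on the two arguments of one explicit function. Applying the same elementary inequality to each substep gives a one-step bound, which telescopes. The proof quotes no outside result and gives the original iteration bound for the original algorithm.

*Key words and phrases:* Sparse regression, structured sparsity, smoothing, proximal gradient, convergence rate.

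## 1. Introduction

Many high-dimensional regression problems come with prior knowledge about the coefficients, such as a family of overlapping groups or a graph. The penalties that express this knowledge are neither smooth nor separable, and their proximal operators generally have no closed form. Chen et al. (2012) proposed SPG for such problems. It combines the smoothing technique of Nesterov (2005) with the accelerated method FISTA [Beck and Teboulle (2009), Tseng (2008)]. Their main result, Theorem 2 of that paper, is an explicit $O(1/\varepsilon)$ bound on the number of iterations.

Although the algorithm is short, its analysis rests on four outside results: the duality between strict convexity and smoothness, Danskin's theorem, Nesterov's Lipschitz estimate and the convergence theorem for FISTA. Later analyses, surveyed in Section 4, prove the acceleration part directly. They still begin with a theorem saying that the smoothed penalty has a Lipschitz gradient.

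In this paper we keep the auxiliary variable of the penalty in the calculation instead of maximizing it out and differentiating. The resulting proof has the following features:

(a) It uses no conjugate function, Moreau envelope, Lipschitz gradient or descent lemma. The only function differentiated is the squared-error loss.

(b) Its one tool is the quadratic growth of a strongly convex function about its minimizer, which is proved in two lines.

(c) It applies to the last iterate of SPG, with the published parameters and constant.

The remaining sections are arranged as follows. Section 2 recalls the regression problem, and Section 3 states the algorithm and its convergence rate. Section 4 compares the proof with earlier ones and identifies what is borrowed from them. Section 5 treats other losses and multi-task regression, and Section 6 concludes. The complete proof is in the Appendix.

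## 2. Background: Linear regression with structured penalties

Let $X\in\mathbb R^{N\times J}$, $y\in\mathbb R^N$ and $\lambda\ge0$, and let $g(\beta)=\frac12\|y-X\beta\|^2$. Here $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. We consider

$$
\min_{\beta\in\mathbb R^J} f(\beta)\equiv g(\beta)+\Omega(\beta)+\lambda\|\beta\|_1,
\qquad
\Omega(\beta)=\max_{\alpha\in\mathcal Q}\alpha^TC\beta, \tag{2.1}
$$

where $C$ is a matrix and $\mathcal Q$ is a compact convex set with $D\equiv\max_{\alpha\in\mathcal Q}\frac12\|\alpha\|^2>0$. Chen et al. (2012) put two penalties in this form.

(1) *Overlapping-group-lasso penalty.* Here $\Omega(\beta)=\gamma\sum_{I\in\mathcal G}\omega_I\|\beta_I\|$. The vector $C\beta$ stacks the blocks $\gamma\omega_I\beta_I$, the set $\mathcal Q$ is a product of Euclidean unit balls, and $D=|\mathcal G|/2$.

(2) *Graph-guided-fused-lasso penalty.* Here $\Omega(\beta)=\|C\beta\|_1$, where $C$ is a signed and weighted incidence matrix of a graph with edge set $E$. Thus $\mathcal Q=[-1,1]^{|E|}$ and $D=|E|/2$.

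## 3. Smoothing proximal gradient

### 3.1. The algorithm

Given $\mu>0$, let $L$ be a positive number with

$$
L\ \ge\ \lambda_{\max}(X^TX)+\frac{\|C\|^2}{\mu}. \tag{3.1}
$$

**Algorithm 1** (SPG). Start from $w^0=\beta^0$. For $t=0,1,2,\dots$:

1. $\displaystyle \alpha^t=\arg\max_{\alpha\in\mathcal Q}\ \alpha^TCw^t-\frac\mu2\|\alpha\|^2.$

2. $\displaystyle \beta^{t+1}=\arg\min_{\beta}\ \langle\nabla g(w^t)+C^T\alpha^t,\ \beta-w^t\rangle+\lambda\|\beta\|_1+\frac L2\|\beta-w^t\|^2.$

3. $\displaystyle w^{t+1}=\beta^{t+1}+\frac{t}{t+3}(\beta^{t+1}-\beta^t).$

This is Algorithm 1 of Chen et al. (2012) with its formulas written out. The vector $\nabla g(w^t)+C^T\alpha^t$ is the one computed there as $\nabla h(w^t)$. Their weights $\theta_t=2/(t+2)$ give the momentum coefficient $\theta_{t+1}(1-\theta_t)/\theta_t=t/(t+3)$.

### 3.2. A one-step inequality

We use the following standard fact.

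**Lemma 1.** *Let $S$ be a convex set and $c>0$, and suppose that $\varphi-\frac c2\|\cdot\|^2$ is convex on $S$. If $p$ minimizes $\varphi$ over $S$, then*

$$
\varphi(p)+\frac c2\|x-p\|^2\le\varphi(x)\qquad\text{for all }x\in S.
$$

Let $\beta^*$ be an optimal solution of (2.1). For $\alpha\in\mathcal Q$, define

$$
\Phi(\beta,\alpha)=g(\beta)+\lambda\|\beta\|_1+\alpha^TC\beta+\mu\Big(D-\frac12\|\alpha\|^2\Big)-f(\beta^*).
$$

This function is convex in $\beta$. Since the term containing $\mu$ lies in $[0,\mu D]$, we have

$$
0\le f(\beta)-f(\beta^*)\le\max_{\alpha\in\mathcal Q}\Phi(\beta,\alpha)
\qquad\text{and}\qquad
\max_{\alpha\in\mathcal Q}\Phi(\beta^*,\alpha)\le\mu D. \tag{3.2}
$$

**Proposition 1.** *For all $t\ge0$, $x\in\mathbb R^J$ and $\alpha\in\mathcal Q$,*

$$
\Phi(\beta^{t+1},\alpha)+\frac L2\|x-\beta^{t+1}\|^2\ \le\ \Phi(x,\alpha^t)+\frac L2\|x-w^t\|^2. \tag{3.3}
$$

The reason is that Step 2 works with two pieces of outdated information. The loss is linearized at $w^t$, and $\alpha^t$ is optimal at $w^t$. After a move $v=\beta^{t+1}-w^t$, the first error is $\frac12\|Xv\|^2$ and the second is at most $\frac1{2\mu}\|Cv\|^2$. By (3.1), the proximal term $\frac L2\|v\|^2$ pays for both.

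### 3.3. Convergence rate

**Theorem 1.** *For every $t\ge1$, the iterates of Algorithm 1 satisfy*

$$
f(\beta^t)-f(\beta^*)\ \le\ \frac{2L\|\beta^*-\beta^0\|^2}{t(t+2)}+\frac{t+3}{t+2}\,\mu D. \tag{3.4}
$$

*In particular, let $\varepsilon>0$, set $\mu=\frac{\varepsilon}{2D}$ and take equality in (3.1). Then $f(\beta^t)-f(\beta^*)\le\varepsilon$ for every integer*

$$
t\ \ge\ \sqrt{\frac{4\|\beta^*-\beta^0\|^2}{\varepsilon}\Big(\lambda_{\max}(X^TX)+\frac{2D\|C\|^2}{\varepsilon}\Big)}. \tag{3.5}
$$

The second assertion is Theorem 2 of Chen et al. (2012). To prove it, we take $x$ in (3.3) on the segment from $\beta^t$ to $\beta^*$. Step 3 then makes the rescaled distances cancel from one iteration to the next. The details are in the Appendix.

**Remark 1.** Chen et al. (2012) apply the FISTA bound to the smoothed objective with $\beta^*$ as the comparison point. Beck and Teboulle (2009) state that bound for slightly different weights and for a minimizer, and $\beta^*$ need not minimize the smoothed objective. With $\theta_t=2/(t+2)$, the usual telescoping discards multiples of the smoothed objective gaps, which may then be negative. The constant $\mu D$ in $\Phi$ settles this point by making the discarded terms nonnegative. It costs the factor $(t+3)/(t+2)$ in (3.4), and nothing in (3.5).

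**Remark 2.** The gradient formula for the smoothed penalty $f_\mu(\beta)=\max_{\alpha\in\mathcal Q}(\alpha^TC\beta-\frac\mu2\|\alpha\|^2)$ is a by-product of the proof. Inequality (A.2) holds for arbitrary $p$ and $w$, with $a$ the maximizer at $w$. Maximizing its left side over $\alpha$ gives

$$
0\le f_\mu(p)-f_\mu(w)-a^TC(p-w)\le\frac1{2\mu}\|C(p-w)\|^2,
$$

so $\nabla f_\mu(w)=C^Ta$.

## 4. Related convergence analyses

### 4.1. Related work on smoothing and acceleration

The two-stage analysis goes back to Nesterov (2005), and Beck and Teboulle (2012) developed it into a general framework.

The closest proof to ours, and the shortest we know for a method of this kind, is that of Orabona, Argyriou and Srebro (2012, Theorem 3.1). It quotes the smoothness theorem for Moreau envelopes and converts it into a quadratic upper bound by the descent lemma. It then applies Lemma 1 to the proximal step and telescopes. We replace the first two ingredients by a second use of Lemma 1, which that proof needs in any case.

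Boţ and Hendrich (2012) and Tran-Dinh (2015) also start from a smoothness theorem. These three papers use weights different from those of SPG. They also allow $\mu$ to decrease, which we do not consider. Table 1 lists only the ingredients that remain when $\mu$ is fixed.

**Table 1.** *Comparison of the ingredients of different proofs*

| Proof | Smoothness of the smoothed penalty | Derivation of the rate |
|---|---|---|
| Chen et al. (2012) | Conjugate duality, Danskin's theorem, Nesterov's estimate | FISTA theorem (quoted) |
| Orabona et al. (2012) | Moreau envelope theorem | Descent lemma, Lemma 1, telescoping |
| Boţ and Hendrich (2012) | Moreau envelope theorem and decomposition | Descent lemma, expansion of distances, telescoping |
| Tran-Dinh (2015) | Nesterov's smoothing theorem | Proximal descent lemma, telescoping |
| This paper | Not needed | Lemma 1 (twice), telescoping |

Other short analyses of acceleration use conjugates [Gutman and Peña (2018)], no-regret games [Wang, Abernethy and Levy (2021)] or a single Lyapunov inequality [Condat, Sadiev and Richtárik (2026, Section 2)]. They assume that the linearized term is smooth, so applying them to a smoothed penalty still requires the first stage.

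### 4.2. Connections with primal-dual methods and sources of the argument

Each device in our proof has appeared before.

- Adding a primal and a dual optimality inequality, and absorbing the bilinear cross term into squares, is the basic step in the analysis of primal-dual methods [Chambolle and Pock (2011)].
- Inequality (A.2) is the elementary calculation behind the duality of strong convexity and smoothness [compare Rockafellar and Wets (1998), Proposition 12.60].
- The comparison point and the telescoping in Section A.3 are those of Tseng (2008).
- Adding the smoothing error to make the gap nonnegative is used by Boţ and Hendrich (2012) to handle a varying $\mu$.

Our contribution is to analyze an SPG iteration as a primal-dual step on $\Phi$. These devices then suffice, and the smoothness theory drops out of the proof.

## 5. Extensions to other losses and to multi-task regression

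(1) *Smooth convex losses.* The proof uses only that $g$ is convex and that

$$
0\le g(x)-g(w)-\langle\nabla g(w),x-w\rangle\le\frac{L_g}{2}\|x-w\|^2\qquad\text{for all }x,w,
$$

with $L_g=\lambda_{\max}(X^TX)$. Theorem 1 therefore holds for any loss with these properties, such as the logistic loss, provided that (2.1) has a minimizer. One replaces $\lambda_{\max}(X^TX)$ by $L_g$.

(2) *Multi-task regression.* For $B\in\mathbb R^{J\times K}$, the loss is $\frac12\|Y-XB\|_F^2$ and the structured penalty is $\max_{A\in\mathcal Q}\langle CB^T,A\rangle$. After vectorization this is an instance of (2.1). In the Frobenius norm, the maps $B\mapsto XB$ and $B\mapsto CB^T$ have operator norms $\|X\|$ and $\|C\|$. Hence Theorem 1 holds with $\|B^*-B^0\|_F$ in place of $\|\beta^*-\beta^0\|$, and with $D=J|\mathcal G|/2$ or $D=J|E|/2$ for the two penalties.

## 6. Conclusions

We derived the iteration bound for SPG from two applications of quadratic growth and one telescoping sum. The argument covers every penalty of the form (2.1). It also accounts for the two terms of $L$: one pays for linearizing the loss, and the other for holding the auxiliary variable fixed during the step.

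## Appendix

### A.1. Proof of Lemma 1

For $0<s<1$, minimality and the convexity assumption give

$$
\varphi(p)\le\varphi\big((1-s)p+sx\big)\le(1-s)\varphi(p)+s\varphi(x)-\frac c2s(1-s)\|x-p\|^2.
$$

Subtract $(1-s)\varphi(p)$, divide by $s$ and let $s\to0$. ∎

### A.2. Proof of Proposition 1

Write $w=w^t$, $a=\alpha^t$ and $p=\beta^{t+1}$. The linearization of $g$ at $w$ equals $g(\beta)-\frac12\|X(\beta-w)\|^2$. So, up to a constant, the objective of Step 2 is

$$
\Phi(\beta,a)-\frac12\|X(\beta-w)\|^2+\frac L2\|\beta-w\|^2.
$$

Apply Lemma 1 to Step 2 with $c=L$, and drop the term $-\frac12\|X(x-w)\|^2$ on the right:

$$
\Phi(p,a)-\frac12\|X(p-w)\|^2+\frac L2\|p-w\|^2+\frac L2\|x-p\|^2\ \le\ \Phi(x,a)+\frac L2\|x-w\|^2. \tag{A.1}
$$

Step 1 minimizes $-\Phi(w,\cdot)$ over $\mathcal Q$, so Lemma 1 with $c=\mu$ gives $\Phi(w,\alpha)-\Phi(w,a)\le-\frac\mu2\|\alpha-a\|^2$. Replacing $w$ by $p$ adds $(\alpha-a)^TC(p-w)$ to the left side. Completing the square, we obtain

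$$
\Phi(p,\alpha)-\Phi(p,a)\ \le\ (\alpha-a)^TC(p-w)-\frac\mu2\|\alpha-a\|^2\ \le\ \frac1{2\mu}\|C(p-w)\|^2. \tag{A.2}
$$

By (3.1), $\|X(p-w)\|^2+\frac1\mu\|C(p-w)\|^2\le L\|p-w\|^2$. Adding (A.1) and (A.2) therefore gives (3.3). ∎

### A.3. Proof of Theorem 1

Define

$$
\delta_t=\max_{\alpha\in\mathcal Q}\Phi(\beta^t,\alpha),\qquad
x^t=\frac{t\beta^t+2\beta^*}{t+2},\qquad
u^t=(t+2)(x^t-w^t).
$$

Then $u^0=2(\beta^*-\beta^0)$. Step 3 says that $(t+3)w^{t+1}=(2t+3)\beta^{t+1}-t\beta^t$, so

$$
u^{t+1}=2\beta^*+t\beta^t-(t+2)\beta^{t+1}=(t+2)(x^t-\beta^{t+1}).
$$

By convexity and (3.2), $(t+2)\Phi(x^t,\alpha^t)\le t\delta_t+2\mu D$. Take $x=x^t$ in (3.3), maximize over $\alpha$ and multiply by $(t+2)^2$:

$$
(t+2)^2\delta_{t+1}+\frac L2\|u^{t+1}\|^2\ \le\ t(t+2)\delta_t+\frac L2\|u^t\|^2+2(t+2)\mu D.
$$

Since $\delta_{t+1}\ge0$ by (3.2), we may lower its coefficient to $(t+1)(t+3)$. The inequalities then telescope, and $\sum_{k=0}^{t-1}2(k+2)=t(t+3)$ gives

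$$
t(t+2)\,\delta_t\ \le\ 2L\|\beta^*-\beta^0\|^2+t(t+3)\mu D.
$$

As $f(\beta^t)-f(\beta^*)\le\delta_t$, this proves (3.4).

Finally, for the stated $\mu$ and $L$ we have $\mu D=\varepsilon/2$, and (3.5) reads $2L\|\beta^*-\beta^0\|^2\le\varepsilon t^2/2$. If $t=0$, this forces $\beta^0=\beta^*$. If $t\ge1$, then (3.4) gives

$$
f(\beta^t)-f(\beta^*)\ \le\ \frac\varepsilon2\cdot\frac{t}{t+2}+\frac\varepsilon2\cdot\frac{t+3}{t+2}\ <\ \varepsilon. \qquad ∎
$$
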